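# The Fractional Parameters for Which Gaussian Bethe Free Energies Are Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The fractional Bethe free energies $F_\alpha$ of a Gaussian model connect the mean field free energy ($\alpha\to0$), which bounds the partition function, to the Bethe free energy ($\alpha=1$), which in general does not. We ask at which $\alpha$ the bound is lost and show that the answer is $2-2\log2\approx0.6137$. Up to this value, and no further, $F_\alpha$ is bounded from below by the exact free energy whenever it is bounded from below at all. More precisely, let $\lambda<1$ be the spectral radius that governs pairwise normalizability and let $a(x)=2(x-\log(1+x))/x^2$. We prove that the approximate partition function is a lower bound for $\alpha\le a(\lambda)$ and an upper bound for $\alpha\ge a(-\lambda)$, on every graph and for all signs of the interactions. Both thresholds are sharp for every $\lambda$.

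## 1. Introduction

Variational methods estimate the partition function $Z$ of a probabilistic model by minimizing an approximate free energy. The mean field estimate never exceeds $Z$. The Bethe estimate takes correlations into account, but it can err in either direction. Wiegerinck and Heskes (2003) embedded both in a family of fractional free energies $F_\alpha$, in which the mutual information of each edge has weight $1/\alpha$.

Cseke and Heskes (2011) studied this family for Gaussian models with precision matrix $Q=I+R$. They showed that $F_\alpha$ is non-increasing in $\alpha$. They also showed that, for every $\alpha>0$, it is bounded from below when $\lambda_{\max}(|R|)<1$ and unbounded when $\lambda_{\max}(|R|)>1$. Their bounds compare the members of the family with one another. Here we ask where the exact free energy $-\log Z$ lies within the family.

Two kinds of partial answers are known. The tree-reweighted argument of Wainwright, Jaakkola, and Willsky (2005) gives an upper bound on $Z$. With a common $\alpha$ it requires $\alpha\ge|E|/(n-1)$ on a graph with $n$ nodes and edge set $E$, so $\alpha$ must grow with the degree. In the other direction, the Bethe estimate is a lower bound when the interactions are attractive. This was proved for binary models by Ruozzi (2012), and for Gaussian models it follows from the orbit product of Johnson, Chernyak, and Chertkov (2009). Csikvári and Szegedy (2018) obtained a related entropy inequality. More recently, Watanabe (2026) analyzed in detail the Gaussian stationary points for $\alpha=1$.

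The idea of locating the fractional parameter that gives the exact answer comes from discrete models. Chertkov and Yedidia (2013) introduced it for permanents, and Anari and Rezaei (2019) proved their conjecture about its range. That result is the closest analogue of ours. Behjoo and Chertkov (2024) placed the exact parameter of attractive Ising models between the Bethe and the tree-reweighted values, and observed that this can fail with mixed signs. We know of no corresponding result for Gaussian models with arbitrary signs. We show that the exact parameter lies in an explicit interval that depends only on $\lambda_{\max}(|R|)$, and that this interval cannot be shortened.

Section 2 fixes the notation. Section 3 proves the lower bound on $Z$ and Section 4 the upper bound. Section 5 shows that both are sharp. Three elementary inequalities are proved in the Appendix.

## 2. Approximating the Partition Function in Gaussian Models

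Let $p(x)=Z^{-1}\exp(h^Tx-\frac12x^TQx)$ on $\mathbb R^n$ with $Q$ positive definite. After rescaling the variables, $Q=I+R$, where $R$ has zero diagonal. We write $i\sim j$ when $R_{ij}\neq0$, and $\partial i$ for the set of neighbors of $i$. Sums over $i\sim j$ count each edge once. We put
$$r_{ij}=|R_{ij}|,\qquad\sigma_{ij}=\operatorname{sign}R_{ij},\qquad\lambda=\lambda_{\max}(|R|),$$
where $|R|=(r_{ij})$. The model is pairwise normalizable if and only if $\lambda<1$ (Malioutov, Johnson, & Willsky, 2006).

The thresholds are expressed through the decreasing function
$$a(x)=\frac{2(x-\log(1+x))}{x^2}=\int_0^1\frac{2t\,dt}{1+tx},\qquad x>-1. \tag{1}$$
We have $a(0)=1$, and we write $\alpha_0=a(1)=2-2\log2$.

### 2.1 The Fractional Bethe Free Energy

Let $m$ be the vector of approximate means. Let $V$ collect the approximate variances $v_i>0$ and the edge covariances $v_{ij}$, with $v_{ij}^2<v_iv_j$. Writing $\beta=1/\alpha$ and keeping the additive constant, the fractional Bethe free energy is
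$$F_\alpha(m,V)=-h^Tm+\tfrac12m^TQm+\tfrac12\operatorname{tr}(QV)-\frac\beta2\sum_{i\sim j}\log\Big(1-\frac{v_{ij}^2}{v_iv_j}\Big)-\frac12\sum_i\log(2\pi ev_i).$$
We define $Z_\alpha=\exp(-\inf F_\alpha)$. The optimal mean is $Q^{-1}h$. In terms of $c_{ij}=-\sigma_{ij}v_{ij}/\sqrt{v_iv_j}$, let
$$G_\alpha(v,c)=\sum_i(v_i-1-\log v_i)-\sum_{i\sim j}\Big[2r_{ij}c_{ij}\sqrt{v_iv_j}+\beta\log(1-c_{ij}^2)\Big].$$
Then
$$2\log(Z_\alpha/Z)=L_\alpha(R)-L(R),\qquad L_\alpha(R)=-\inf G_\alpha,\qquad L(R)=-\log\det(I+R).$$
Both $L$ and $L_\alpha$ are additive over connected components.

**Property 1.** *On the set $\{\lambda<1,\ \alpha>0\}$ the function $L_\alpha(R)$ is locally Lipschitz. It is strictly increasing in $\alpha$ if $R\ne0$. The infimum of $G_\alpha$ is attained, and every minimizer satisfies*
$$M_{ij}:=r_{ij}\sqrt{v_iv_j}=\frac{\beta c_{ij}}{1-c_{ij}^2},\qquad v_i=1+\sum_{j\in\partial i}z_{ij},\quad\text{where } z_{ij}:=c_{ij}M_{ij}. \tag{2}$$
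*In particular, $c_{ij}>0$ and $M_{ij}^2=z_{ij}(z_{ij}+\beta)$.*

*Proof:* We have
$$G_\alpha\ge\sum_i\big((1-\lambda)v_i-1-\log v_i\big)-\beta\sum_{i\sim j}\log(1-c_{ij}^2),$$
so the sublevel sets are compact. Equations (2) are the stationarity conditions, and $c_{ij}>0$ gives strict monotonicity in $\alpha$. Allowing covariances $v_{ij}$ on all pairs does not change the infimum. Hence $L_\alpha$ is a finite supremum of affine functions of $(R,\beta)$ on an open convex set, and is locally Lipschitz. □

### 2.2 Partitioning the Precision Matrix

Consider a connected model with $0<\lambda<1$. Let $S=R/\lambda$ and let $u>0$ be the unit Perron vector of $|R|$. We use the partitioning of Malioutov et al. (2006),
$$P_{ij}=|S_{ij}|\,u_j/u_i,\qquad\sum_jP_{ij}=1,\qquad P_{ij}P_{ji}=S_{ij}^2.$$
With $w_{ij}^\pm=\sqrt{P_{ij}}\,e_i\pm\sigma_{ij}\sqrt{P_{ji}}\,e_j$, where the $e_i$ are the unit vectors, we have
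$$I\pm S=\sum_{i\sim j}w_{ij}^\pm(w_{ij}^\pm)^T. \tag{3}$$
When an edge is understood, we abbreviate $p=P_{ij}$ and $q=P_{ji}$.

## 3. The Lower Bound on the Partition Function

We bound $L_\alpha$ from above and $L$ from below by sums over the edges. The two sums can be compared term by term when no interaction is too strong. We then show that a model that maximizes $Z_\alpha/Z$ has no strong interactions.

### 3.1 Two Bounds by Sums over Edges

For $b>p+q$ define
$$J_b(p,q)=b\log b+(b-p-q)\log(b-p-q)-(b-p)\log(b-p)-(b-q)\log(b-q).$$
Terms of this form are familiar from the Bethe entropy of matchings (e.g., Vontobel, 2013). Differentiation gives
$$J_b(p,q)=\int_0^p\!\!\int_0^q\frac{dy\,dx}{b-x-y}=\int_b^\infty\ell(s)\,ds,\qquad\ell(s)=\log\Big(1+\frac{pq}{s(s-p-q)}\Big). \tag{4}$$

**Lemma 1.** *Consider a connected model with $0<\lambda<1$, and let $b=1/(\alpha\lambda^2)$. If $p+q<b$ on every edge, then $L_\alpha(R)\le\sum_{i\sim j}J_b(p,q)$.*

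*Proof:* Take a minimizer of $G_\alpha$ and put $d=\lambda c_{ij}$ on each edge. By convexity, $-\beta\log(1-c_{ij}^2)\ge-b\log(1-d^2)$. Since the rows of $P$ sum to one,
$$G_\alpha\ge\sum_{i\sim j}\Big[p(v_i-1-\log v_i)+q(v_j-1-\log v_j)-2d\sqrt{pq\,v_iv_j}-b\log(1-d^2)\Big].$$
For a given edge choose $s>p+q$ with $d^2=pq/((s-p)(s-q))$. Then $-\log(1-d^2)=\ell(s)$ and
$$2d\sqrt{pq\,v_iv_j}\le\frac{q}{s-p}\,pv_i+\frac{p}{s-q}\,qv_j.$$
Using $kv-1-\log v\ge\log k$, the term of this edge is at least
$$p\log\frac{s-p-q}{s-p}+q\log\frac{s-p-q}{s-q}+b\,\ell(s)=-J_s(p,q)+(b-s)\ell(s).$$
This is at least $-J_b(p,q)$ by (4), because $\ell$ is decreasing. □

For the determinant we use
$$B_t(p,q)=\frac{p+q+2tpq}{1-t^2pq}+\frac{(p-q)^2}{1-pq},$$
where the last term is zero if $p=q=1$. The next lemma starts from a quadratic bound on the logarithm, as in the quadrature bounds of Bai and Golub (1997), and estimates the remainder edge by edge.

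**Lemma 2.** *For a connected model with $0<\lambda<1$,*
$$L(R)\ge\sum_{i\sim j}pq\Big[\lambda^2a(\lambda)+\int_0^\lambda\frac{t^2}{1+t}B_t(p,q)\,dt\Big].$$

*Proof:* For $|x|\le1$,
$$\lambda x-\log(1+\lambda x)=\int_0^\lambda\frac{tx^2\,dt}{1+tx}=\frac{\lambda^2a(\lambda)}2x^2+\int_0^\lambda\frac{t^2}{1+t}\,\frac{x^2(1-x)}{1+tx}\,dt.$$
We sum over the eigenvalues of $S$, using $\operatorname{tr}S=0$, $\operatorname{tr}S^2=2\sum_{i\sim j}pq$ and (3). With $A=I+tS$, it remains to prove that
$$\sum_{i\sim j}(Sw_{ij}^-)^TA^{-1}(Sw_{ij}^-)\ge\sum_{i\sim j}pq\,B_t(p,q)\qquad(0\le t<1). \tag{5}$$

Fix an edge $e=\{i,j\}$, let $o$ be the set of the other nodes, and write $w=w_{ij}^-$ and $y=Sw$. Block inversion gives
$$y^TA^{-1}y=y_e^TA_{ee}^{-1}y_e+\zeta^T(A_{oo}-A_{oe}A_{ee}^{-1}A_{eo})^{-1}\zeta, \tag{6}$$
where $\zeta=y_o-A_{oe}A_{ee}^{-1}y_e=S_{oe}A_{ee}^{-1}w_e$. A $2\times2$ computation shows that
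$$y_e^TA_{ee}^{-1}y_e=pq\,\frac{p+q+2tpq}{1-t^2pq},\qquad A_{ee}^{-1}w_e=\frac1{1-t^2pq}\begin{pmatrix}\sqrt p\,(1+tq)\\-\sigma_{ij}\sqrt q\,(1+tp)\end{pmatrix}.$$
Thus the first term of (6) supplies the first term of $B_t$.

For the second term, put $\pi_i=u_i^2$ and $K_{ij}=|S_{ij}|/(u_iu_j)$, so that $K$ is symmetric and $P_{ij}=K_{ij}\pi_j$. For $l\in o$ define
$$N_{ijl}=K_{il}(1+tP_{ji})-K_{jl}(1+tP_{ij}),\qquad n_{ijl}=1+t(1-P_{li}-P_{lj}),$$
$$T_{ijl}=\frac{K_{ij}N_{ijl}^2}{n_{ijl}},\qquad D_{ijl}=\frac{K_{ij}^2N_{ijl}^2}{(1+t)^2K_{il}}\ \text{ if }N_{ijl}>0, \tag{7}$$
and $D_{ijl}=0$ otherwise. Note that $N_{ijl}>0$ implies $K_{il}>0$.

The inequalities $2|S_{kl}x_kx_l|\le P_{kl}x_k^2+P_{lk}x_l^2$ give $A_{oo}\preceq\operatorname{diag}(n_{ijl})_{l\in o}$. The Schur complement in (6) satisfies the same bound. Whatever the signs in $S$, we also have $\zeta_l^2\ge\pi_i\pi_j\pi_lK_{ij}N_{ijl}^2$. Therefore the second term of (6) is at least $\sum_{l\in o}\pi_i\pi_j\pi_lT_{ijl}$.

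Now orient each edge as $(i,j)$ with $P_{ji}\ge P_{ij}$. We have
$$\sum_{l\in o}\pi_lN_{ijl}=(1+t)(q-p)\ge0,\qquad\sum_{l\in o}\pi_lK_{il}=1-p\le1-pq.$$
Apply the Cauchy–Schwarz inequality to the positive terms of the first sum. Since $pq=\pi_i\pi_jK_{ij}^2$, we obtain
$$pq\,\frac{(p-q)^2}{1-pq}\le\sum_{l\in o}\pi_i\pi_j\pi_lD_{ijl}.$$
By Lemma A1, within each triple of nodes the sum of the $D$s is at most the sum of the $T$s. Summing over the triples proves (5). □

### 3.2 Models without Strong Interactions

**Lemma 3.** *Consider a connected model with $0<\lambda<1$. If $r_{ij}\le1/(3-2a(\lambda))$ on every edge, then $L_{a(\lambda)}(R)\le L(R)$.*

*Proof:* Let $\kappa(t)=t^2a(t)$ and $\theta=\kappa(\lambda)/\alpha_0$. By (1), $t\,a(t)$ is increasing, so $\theta\le\lambda$. Also by (1), $1/a$ is a harmonic mean of positive affine functions, hence concave. Thus $3/a(t)-2$ is concave and equals one at $t=0$, so $(3/a(t)-2)/t$ is decreasing. On every edge this gives
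$$\theta\sqrt{pq}=\frac{\lambda a(\lambda)r_{ij}}{\alpha_0}\le\frac1{\alpha_0}\,\frac{\lambda a(\lambda)}{3-2a(\lambda)}\le\frac1{3-2\alpha_0}<0.565.$$
Lemma A2 therefore applies to $(\theta p,\theta q)$. In particular $p+q<b:=1/\kappa(\lambda)$. We have $J_b(p,q)=\theta^{-1}J_{1/\alpha_0}(\theta p,\theta q)$ and $B_t(\theta p,\theta q)\le\theta B_{\theta t}(p,q)$, so Lemma A2 gives
$$\frac{J_b(p,q)}{pq}\le\kappa(\lambda)+\int_0^\theta\frac{t^2}{\theta+t}B_t(p,q)\,dt.$$
By Lemmas 1 and 2, it suffices to show that
$$\int_0^\lambda\delta(t)B_t(p,q)\,dt\ge0,\qquad\text{where }\delta(t)=\frac{t^2}{1+t}-\frac{t^2}{\theta+t}\mathbf 1_{t\le\theta}.$$
The function $\delta$ is non-positive up to $\theta$ and positive afterwards, and $B_t$ is positive and increasing in $t$. Hence the integral is at least $B_\theta\int_0^\lambda\delta$. Finally,
$$\frac{t^2\,dt}{1+t}=\frac{d(\kappa(t)^2)}{4t\,a(t)},$$
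so $\kappa(y)^{-2}\int_0^yt^2/(1+t)\,dt$ is decreasing in $y$. Comparing $y=\lambda$ with $y=1$ yields
$$\int_0^\lambda\frac{t^2\,dt}{1+t}\ge\theta^2\int_0^1\frac{t^2\,dt}{1+t}=\int_0^\theta\frac{t^2\,dt}{\theta+t},$$
that is, $\int_0^\lambda\delta\ge0$. □

### 3.3 Extremal Models

**Lemma 4.** *Let $0<\alpha<1$ and $\bar\lambda<1$. Suppose that a connected model maximizes $L_\alpha-L$ among the models of its size with $\lambda\le\bar\lambda$. Then $r_{ij}\le1/(3-2\alpha)$ on every edge.*

*Proof:* Fix a minimizer $(v,c)$ of $G_\alpha$ for this model. With $v$, $c$ and the signs held fixed, $-G_\alpha+\log\det Q$ is a smooth function of the positive edge weights $r_{ij}$. It is at most $L_\alpha-L$, with equality at our model, so it also has a constrained maximum there.

The Perron eigenvalue is simple, and $\partial\lambda/\partial r_{ij}=2u_iu_j>0$. Put $\Sigma=Q^{-1}$ and $\hat\Sigma_{ij}=-\sigma_{ij}\Sigma_{ij}$. The Karush–Kuhn–Tucker conditions give a $\mu\ge0$ such that
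$$c_{ij}\sqrt{v_iv_j}=\hat\Sigma_{ij}+\mu u_iu_j\qquad(i\sim j). \tag{8}$$
Multiply by $r_{ij}$ and sum over $j$. By (2) and $(Q\Sigma)_{ii}=1$,
$$v_i=\Sigma_{ii}+\mu\lambda u_i^2. \tag{9}$$

Fix an edge and drop its indices from $r$, $c$ and $M$. By (3), $Q\succeq\lambda w^+(w^+)^T$, and hence $\lambda(w^+)^T\Sigma w^+\le1$. Using (8), (9) and $\lambda pu_i^2=\lambda qu_j^2=ru_iu_j$, we get
$$2M(1-c)\le\lambda(pv_i+qv_j)-2cM=\lambda(w^+)^T\Sigma w^+-2\mu(1-\lambda)ru_iu_j\le1.$$
From (2) we have
$$\frac1{M(1-c)}-\frac1{M(1+c)}=2\alpha,$$
and so $M(1+c)\le1/(2-2\alpha)$.

On the other hand, $\Sigma_{ee}\succeq(Q_{ee})^{-1}$ for $e=\{i,j\}$. Testing this on $(\tau,-\sigma_{ij}/\tau)$ with $\tau^4=\Sigma_{jj}/\Sigma_{ii}$ gives
$$\sqrt{\Sigma_{ii}\Sigma_{jj}}+\hat\Sigma_{ij}\ge\frac1{1-r}.$$
By (8) and (9) it follows that $M(1+c)\ge r/(1-r)$. Thus $r/(1-r)\le1/(2-2\alpha)$, which is the claim. □

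**Theorem 1.** *If $\lambda<1$ and $0<\alpha\le a(\lambda)$, then $F_\alpha(m,V)\ge-\log Z$ for all $(m,V)$. Equivalently, $Z_\alpha\le Z$.*

*Proof:* Fix $n$ and $0<\bar\lambda<1$. By monotonicity it suffices to take $\alpha=a(\bar\lambda)$ and to prove $L_\alpha\le L$ on the compact set $\{\lambda\le\bar\lambda\}$. Suppose that the maximum of $L_\alpha-L$ on this set is positive. By additivity, some connected component $R$ of a maximizer satisfies $L_\alpha(R)>L(R)$ and is a maximizer among the models of its own size.

Its spectral radius satisfies $0<\lambda\le\bar\lambda$, so $\alpha\le a(\lambda)<1$. Lemma 4 gives $r_{ij}\le1/(3-2\alpha)\le1/(3-2a(\lambda))$. Lemma 3 then gives $L_\alpha(R)\le L_{a(\lambda)}(R)\le L(R)$, a contradiction. □

## 4. The Upper Bound on the Partition Function

For the upper bound we increase the interactions and $\alpha$ simultaneously and compare derivatives. This requires a bound on the exact variances in terms of the approximate marginals. We write $\mathcal I_{ij}=-\log(1-c_{ij}^2)$.

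**Lemma 5.** *Suppose that $\lambda<1$, $\alpha\ge2$ and $\eta:=\beta/(1-\lambda)\ge3/2$. Then at every minimizer of $G_\alpha$,*
$$\operatorname{tr}Q^{-1}-n\le2\sum_{i\sim j}\big[z_{ij}+\beta(\eta-1)\mathcal I_{ij}\big].$$

*Proof:* Let $W=\operatorname{diag}(v)$, $H=W^{1/2}QW^{1/2}$ and $d_{ij}=c_{ij}/(1+c_{ij})$. By (2), $M_{ij}=z_{ij}+\beta d_{ij}$, and hence
$$H=I+C+\sum_{i\sim j}z_{ij}(e_i+\sigma_{ij}e_j)(e_i+\sigma_{ij}e_j)^T,$$
where $C$ has entries $\sigma_{ij}\beta d_{ij}$ on the edges and zeros elsewhere. Let $U$ be the positive part of $I-H$. Since $I-H\preceq-C$, Weyl's monotonicity theorem gives
$$\operatorname{tr}U^2\le\operatorname{tr}C^2=2\beta^2\sum_{i\sim j}d_{ij}^2.$$

Define $f(x)=2-x$ for $x\le1$ and $f(x)=1/x$ for $x\ge1$, so that $H^{-1}=f(H)+H^{-1}U^2$. From $Q\succeq(1-\lambda)I$ we get $W-H\preceq(\alpha\eta-1)H$. Therefore
$$\operatorname{tr}Q^{-1}-n=\operatorname{tr}\big((W-H)H^{-1}\big)\le\operatorname{tr}\big((W-H)f(H)\big)+2\beta(\eta-\beta)\sum_{i\sim j}d_{ij}^2. \tag{10}$$

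The spectral measure of $H$ at $e_i$ has mean $v_i$ and variance $\tau_i=\sum_{j\in\partial i}M_{ij}^2$. Lemma A3 gives
$$\big((W-H)f(H)\big)_{ii}\le\Gamma_i\sum_{j\in\partial i}M_{ij}^2,\qquad\Gamma_i=\frac{2v_i-1+\rho_i}{v_i^2+\tau_i},\quad\rho_i=\frac{\tau_i}{v_i^2+\tau_i}.$$
By (10), it suffices to prove for each node $i$ and each incident edge, with indices dropped, that
$$\Gamma M^2\le z-\beta(1-\beta)d^2+\beta(\eta-1)(\mathcal I-d^2). \tag{11}$$

*The case $c\le2/3$.* We have $\mathcal I\ge d^2$. We also have $\Gamma\le1$, because $2v-1\le v^2$ and $\rho\le\tau$. So it suffices that $M^2+\beta(1-\beta)d^2\le z$, which is equivalent to
$$\beta+(1-\beta)(1-c)^2\le1-c^2.$$
The left side increases with $\beta$, and for $\beta=1/2$ the inequality reads $3c^2\le2c$.

*The case $c>2/3$.* The ratio $\mathcal I/d^2$ increases with $c$ and exceeds $3$ at $c=2/3$. Hence the right side of (11) is at least $z$, and it suffices to show that $\Gamma(z+\beta)\le1$. From $\tau\le(v-1)(v-1+\beta)\le v^2$ we get $\rho\le1/2$. The function $v^2-(2v-1)(z+\beta)$ is increasing for $v\ge1+z$, and $\tau\ge z(z+\beta)$. Consequently
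$$v^2+\tau-(2v-1)(z+\beta)\ge(1-\beta)(1+z)\ge\rho\,(z+\beta),$$
as required. □

**Theorem 2.** *If $\lambda<1$ and $\alpha\ge a(-\lambda)$, then $Z_\alpha\ge Z$.*

*Proof:* We may assume $\lambda>0$ and $\alpha=a(-\lambda)$. Along a smooth path of parameters, $L_\alpha(R)$ is absolutely continuous by Property 1. Wherever its derivative exists, it equals the derivative of $-G_\alpha$ with a minimizer held fixed. Define $\lambda_1$ by $a(-\lambda_1)=2$. Since $a(-2/3)<1.95$, we have $\lambda_1>2/3$.

Suppose first that $\lambda\le\lambda_1$, so that $\alpha\le2$. For the model $tR$ with $0<t\le1$, Property 1 gives on each edge
$$z(z+\beta)\ge t^2r^2(1+z)^2\ge\alpha t^2r^2(z+\beta).$$
Hence, for almost all $t$,
$$t\frac d{dt}L_\alpha(tR)=2\sum_{i\sim j}z_{ij}\ge\alpha t^2\operatorname{tr}R^2,$$
and so $L_\alpha(R)\ge\frac\alpha2\operatorname{tr}R^2$. The eigenvalues $x_k$ of $R$ are at least $-\lambda$ and sum to zero. Thus $L(R)=\frac12\sum_ka(x_k)x_k^2\le\frac\alpha2\operatorname{tr}R^2$, which settles this case.

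Now let $\lambda>\lambda_1$. For $t\in[\lambda_1/\lambda,1]$ put $\alpha(t)=a(-t\lambda)\ge2$. By (1), $(1-y)a(-y)$ is decreasing in $y$, so $\alpha(t)(1-t\lambda)\le2(1-\lambda_1)<2/3$. Lemma 5 therefore applies to $tR$ and $\alpha(t)$. Differentiating (1) gives $t\alpha'(t)=2/(1-t\lambda)-2\alpha(t)$. With $\beta$ and $\eta$ evaluated at $t$, we find for almost all $t$ that
$$t\frac d{dt}L_{\alpha(t)}(tR)=2\sum_{i\sim j}\big[z_{ij}+\beta(\eta-1)\mathcal I_{ij}\big]\ge\operatorname{tr}(I+tR)^{-1}-n=t\frac d{dt}L(tR).$$
The first case gives $L_{\alpha(t)}(tR)\ge L(tR)$ at $t=\lambda_1/\lambda$. Integrating up to $t=1$ completes the proof. □

## 5. The Range of the Exact Fractional Parameter

By Property 1 and Theorems 1 and 2, every model with $0<\lambda<1$ has exactly one $\alpha$ with $Z_\alpha=Z$, and this $\alpha$ lies in $[a(\lambda),a(-\lambda)]$. For $\lambda=0.5$ the interval is approximately $[0.756,1.545]$, and for $\lambda=0.99$ it is approximately $[0.616,7.377]$. The complete graphs among the symmetric regular models of Cseke and Heskes (2011) approach both ends.

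**Example** Let $R=\pm\lambda(\mathbf 1\mathbf 1^T-I)/(n-1)$. As $n\to\infty$,
$$L(R)=-\log(1\pm\lambda)-(n-1)\log\Big(1\mp\frac\lambda{n-1}\Big)\longrightarrow\tfrac12\lambda^2a(\pm\lambda).$$
Fix $\alpha>0$. Lemma 1 with $p=q=1/(n-1)$, together with (4), gives $\limsup L_\alpha(R)\le\alpha\lambda^2/2$. The choice $v_i=1$, $c_{ij}=\alpha\lambda/(n-1)$ gives $\liminf L_\alpha(R)\ge\alpha\lambda^2/2$. Therefore
$$\log(Z_\alpha/Z)\longrightarrow\tfrac14\lambda^2\big(\alpha-a(\pm\lambda)\big).\qquad\square$$

**Theorem 3.** *For $\alpha>0$ and $0<\lambda<1$ the following statements hold.*

*(1) $Z_\alpha\le Z$ for all models with $\lambda_{\max}(|R|)=\lambda$ if and only if $\alpha\le a(\lambda)$.*

*(2) $Z_\alpha\ge Z$ for all models with $\lambda_{\max}(|R|)=\lambda$ if and only if $\alpha\ge a(-\lambda)$.*

*(3) $F_\alpha\ge-\log Z$ in every Gaussian model in which $F_\alpha$ is bounded from below if and only if $\alpha\le2-2\log2$.*

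*Proof:* Statements (1) and (2) combine Theorems 1 and 2 with the example. Necessity in (3) follows from (1) by letting $\lambda\to1$.

For sufficiency let $\alpha\le\alpha_0$. If $\lambda_{\max}(|R|)>1$, then $F_\alpha$ is unbounded from below by Theorem 1 of Cseke and Heskes (2011), applied to a connected component. If $\lambda_{\max}(|R|)\le1$, we apply our Theorem 1 to $tR$ at a fixed $(m,V)$ and let $t\uparrow1$. □

## 6. Conclusions

In pairwise normalizable Gaussian models, the bounding property of the mean field approximation persists exactly up to $\alpha=2-2\log2$. In this range every locally consistent set of Gaussian marginals certifies a lower bound on $Z$, so a minimization can be stopped at any time. For an upper bound it suffices that $\alpha$ grows like $2\log(1/(1-\lambda))$, whatever the degrees of the graph. That bound requires the global minimum of $F_\alpha$.

The sharp constant depends on a narrow margin. On weak symmetric edges, the leading comparison in Lemma A2 amounts to $\alpha_0+\alpha_0^2\le1$, and the left side is $0.990\ldots$. We have not determined the thresholds for restricted classes such as bipartite graphs. Our results also leave aside the convergence of message passing and the local minima of unbounded free energies.

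## Appendix A. Properties and Proofs

**Lemma A1.** *Let $0\le t\le1$. Take any three nodes and orient the edges among them arbitrarily. For each such edge $(i,j)$ let $l$ be the third node. Then the quantities in (7) satisfy $\sum D_{ijl}\le\sum T_{ijl}$, where the sums run over these edges.*

*Proof:* Note that $N_{jil}=-N_{ijl}$, $T_{jil}=T_{ijl}$ and $1\le n_{ijl}\le1+t$. We may assume that $D_{ijl}>T_{ijl}$ for some oriented edge $(i,j)$. In this proof we put
$$x=K_{ij},\quad y=K_{il}>0,\quad\gamma=K_{jl}/y,\quad s=P_{ji},\quad\rho=1+ts-\gamma,\quad\xi=(1+t)y/x.$$
The assumption gives $0<N_{ijl}\le y\rho$ and $x\,n_{ijl}>(1+t)^2y$. Hence $\xi<1$ and $\gamma<1+t$, so $K_{ij}$ is strictly larger than both $K_{il}$ and $K_{jl}$. It follows that no other edge of the triple has $D>T$. Moreover,
$$D_{ijl}-T_{ijl}=\frac{x^2N_{ijl}^2}{(1+t)^2y}\Big(1-\frac{(1+t)^2y}{x\,n_{ijl}}\Big)\le\frac{x^2y\rho^2(1-\xi)}{(1+t)^2}. \tag{12}$$
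We show that the surplus $T-D$ of the edge $\{i,l\}$ covers this deficit.

From $P_{ij}=K_{ij}\pi_j$ we get $N_{ilj}=x-\gamma y+ty(s-P_{jl})$. Since $P_{jl}=\gamma P_{il}\le\gamma$ and $P_{jl}\le1-s$, we have $P_{jl}\le(\gamma+1-s)/2$. Therefore
$$N_{ilj}\ge x(1-\xi)+y\Big[\Big(1+\frac t2\Big)(1-\gamma)+\frac{3ts}2\Big]\ge x(1-\xi)+y\Big(1+\frac t2\Big)\rho.$$
Both $1$ and $\rho$ are at least $\rho/(1+ts)$, so
$$N_{ilj}\ge\frac{x\rho}{1+ts}\Big(1-\frac{\xi t}{2(1+t)}\Big)>0.$$
In particular $D_{lij}=0$. For the other orientation,
$$D_{ilj}=T_{ilj}\,\frac{y\,n_{ilj}}{(1+t)^2x}\le T_{ilj}\,\frac{\xi}{(1+t)^2}.$$
As $n_{ilj}\le1+t-ts$, the surplus of $\{i,l\}$ in either orientation is at least
$$\frac{x^2y\rho^2}{(1+ts)^2(1+t-ts)}\Big(1-\frac{\xi t}{2(1+t)}\Big)^2\Big(1-\frac\xi{(1+t)^2}\Big).$$
The product of the last two factors is at least $1-\xi\big(\frac t{1+t}+\frac1{(1+t)^2}\big)\ge1-\xi$. The function $k^2(2+t-k)$ increases on $[1,1+t]$ because $t\le1$. Taking $k=1+ts$, the denominator is at most $(1+t)^2$. The surplus is thus at least the right side of (12). □

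**Lemma A2.** *Let $b=1/\alpha_0=1.629445\ldots$ and let $0<p,q\le1$ with $\sqrt{pq}\le0.565$. Then $p+q<b$ and*
$$\frac{J_b(p,q)}{pq}\le\alpha_0+\int_0^1\frac{t^2}{1+t}B_t(p,q)\,dt.$$

*Proof:* Put $w=pq<0.32$ and $x=p+q$. Then $2\sqrt w\le x\le1+w<b$. By (4), the right side minus the left side is
$$\Delta(x,w)=\alpha_0+\int_0^1\frac{t^2}{1+t}\Big[\frac{x+2tw}{1-t^2w}+\frac{x^2-4w}{1-w}\Big]dt-\frac1w\int_b^\infty\log\Big(1+\frac w{s(s-x)}\Big)ds.$$
The derivative $\partial_x\Delta$ is an affine function of $x$ minus the convex function
$$\int_b^\infty\frac{ds}{(s-x)(s^2-sx+w)}.$$
It is therefore concave. We show that it is positive at $x=2\sqrt w$. It then changes sign at most once, from positive to negative, and it remains to check $\Delta\ge0$ at the two endpoints.

We use $\mu_k=\int_0^1t^k/(1+t)\,dt$. These numbers satisfy $\mu_k+\mu_{k+1}=1/(k+1)$ and $\mu_2=\log2-\frac12=0.193147\ldots$

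*The derivative at $x=2p$, $w=p^2$.* Here $\partial_x\Delta\ge\mu_2\big(1+\frac{4p}{1-p^2}\big)-g(p)$, where
$$g(p)=\int_b^\infty\frac{ds}{(s-2p)(s-p)^2}=\frac1{p^2}\Big[\log\frac{b-p}{b-2p}-\frac p{b-p}\Big]$$
is increasing and convex. We have $g(0)=\alpha_0^2/2<0.189<\mu_2$ and $g(0.5)<0.568<3\mu_2$. Hence $g(p)<\mu_2(1+4p)$ on $[0,0.5]$. On $[0.5,0.565]$ we have
$$g(p)\le g(0.565)<0.708<\tfrac{11}3\mu_2\le\mu_2\Big(1+\frac{4p}{1-p^2}\Big).$$

*The endpoint $x=2p$, $w=p^2$.* Expanding in powers of $p$ gives
$$\Delta=\sum_{k\ge1}(2\mu_{k+1}-\nu_k)p^k,\qquad\nu_k=\frac{(2^{k+2}-2)\,\alpha_0^{k+1}}{(k+1)(k+2)}.$$
To five decimals, the first coefficients are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $2\mu_{k+1}$ | .38629 | .28037 | .21963 | .18037 | .15296 | .13275 | .11725 |
| $\nu_k$ | .37663 | .26967 | .21278 | .17992 | .16028 | .14872 | .14253 |

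Furthermore, $\nu_8<0.1403$ and $\nu_{k+1}\le2\alpha_0\nu_k$. For $p\le0.565$ this gives $\sum_{k\ge8}\nu_kp^k\le0.46p^8$. Hence
$$\frac{\Delta}{p^2}\ge\Big(\frac{0.009}p+0.01\Big)-\big(0.008p^3+0.016p^4+0.026p^5+0.46p^6\big)\ge0.025-0.020>0.$$

*The endpoint $x=1+w$.* Here $(x^2-4w)/(1-w)=1-w$ and
$$\frac{x+2tw}{1-t^2w}\ge1+w(1+t)^2(1+t^2w).$$
Since $\alpha_0+2\mu_2=1$, we obtain
$$\Delta\ge1+\Big(\frac7{12}-\mu_2\Big)w+\frac{11}{30}w^2-\frac{J_b(1,w)}w.$$
The function $J_b(1,w)/w=\int_0^1\!\int_0^1(b-y-wy')^{-1}dy\,dy'$ is convex in $w$. Its value is $-\log(1-\alpha_0)<0.952$ at $w=0$ and $1.1591\ldots<1.16$ at $w=0.32$. It is therefore at most $0.952+0.65w$ on $[0,0.32]$, and
$$\Delta\ge0.048-0.26w+0.36w^2.$$
This polynomial is decreasing on $[0,0.32]$ and positive at $0.32$. □

**Lemma A3.** *Let $X\ge0$ be a random variable with mean $v\ge1$ and variance $\tau$, and let $\rho=\tau/(v^2+\tau)$. With $f$ as in the proof of Lemma 5,*
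$$\mathbb E\,[(v-X)f(X)]\le\rho\,(2v-1+\rho).$$

*Proof:* We use a quadratic majorant, as in Gauss–Radau quadrature. Let $\chi(x)=(v-x)f(x)$ and $x_0=v/(1-\rho)\ge v$, and define
$$\phi(x)=\frac v{x_0}-1-\frac v{x_0^2}(x-x_0)+\gamma(x-x_0)^2,\qquad\gamma=\frac{2v+1-2v/x_0}{x_0^2}.$$
Then $\phi(0)=\chi(0)=2v$ and $\phi(x_0)=\chi(x_0)=-\rho$. From $1\le v\le x_0$ we get $v/x_0^2\le\gamma\le1$. For $x\ge1$,
$$\phi(x)-\chi(x)=\Big(\gamma-\frac v{x\,x_0^2}\Big)(x-x_0)^2\ge0.$$
On $[0,1]$, the function $\phi-\chi$ is a concave quadratic that is non-negative at both ends. Thus $\phi\ge\chi$ on $[0,\infty)$.

The distribution with masses $\rho$ at $0$ and $1-\rho$ at $x_0$ has the same first two moments as $X$. Therefore
$$\mathbb E\,\chi(X)\le\mathbb E\,\phi(X)=2v\rho-\rho(1-\rho).\qquad\square$$
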